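\documentclass[11pt]{article}

\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=black,urlcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\TS}{\mathrm{TS}}

\title{Thompson Sampling Is Competitive on Every Polytope\\ with Short Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study Bayesian combinatorial semi-bandits, in which the learner plays a feasible set of independent arms and makes one mistake for each played arm outside the best set.
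For every family of feasible sets, we prove that Thompson sampling makes at most $10d+4$ times the expected mistakes of any other policy, where $d$ is the largest number of arms exchanged along an edge of the feasible polytope.
The factor does not depend on the prior, the horizon, the number of arms, or the number played per round.
The bound holds even against policies that ignore feasibility, and against these the worst-case ratio is at least $2d$ on every polytope.
For matroids, which are the case $d=1$, we improve the factor to $2e/(e-1)<3.17$.
We also show that the factor $2$, proved by Sellke and Valiant for a single play per round, fails for matroids.
\end{abstract}

\section{Introduction}

In a combinatorial semi-bandit, a learner repeatedly selects a feasible set of arms and receives an observation from each selected arm.
The set might be a slate of advertisements, a spanning tree, a route, or an assignment of patients to treatments.
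Thompson sampling is attractive here because each round requires only one posterior sample and one linear optimization over the feasible sets.
By contrast, the Bayes-optimal policy solves a dynamic program over the joint posterior of all arms, and the Gittins index theorem does not apply once two arms are played at a time.

Sellke and Valiant \cite{SV26} recently settled a conjecture of Guha and Munagala \cite{GM14} about a single play per round.
They proved that for independent arms, the expected number of suboptimal plays made by Thompson sampling is within a factor $2$ of the minimum.
We ask which feasibility constraints admit such a guarantee.
Their theorem cannot be applied by regarding each feasible set as one arm, because overlapping sets are dependent and share observations.

We show that the answer is governed by one geometric quantity.
Let $d$ be the largest number of arms that enter when one moves between adjacent vertices of the feasible polytope.
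Then Thompson sampling is $O(d)$-competitive for every independent prior and every horizon.
For every polytope this order is exact when the competitor may play arbitrary sets of the prescribed size.
It is also exact against feasible competitors for families such as assignments and layered paths.
In particular, Thompson sampling is constant-competitive on every matroid, whatever its rank, while its ratio for perfect matchings in $K_{n,n}$ is of order $n$.

The main step is an inequality for decision trees.
A competitor observes the arms of the best set without making mistakes, so the inequality must charge only for observations outside that set.
We run the competitor in two independent worlds, and then alter the worlds so that they agree except on arms examined in both runs.
Monotonicity of linear optimization lets us disregard every such arm that lies in both optimal sets or in neither.
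Each remaining arm was a mistake in one of the two runs, and it moves the optimum across at most one edge.

\paragraph{Related work.}
Posterior sampling originates in \cite{Tho33}.
Its regret has been analyzed for multiple plays \cite{KHN15} and for general combinatorial semi-bandits \cite{WKA15,WC18}.
Other algorithms for matroid semi-bandits appear in \cite{KWA14,CH26}.
These works measure the additive loss relative to an oracle.
Comparisons with the Bayes-optimal policy include constant-factor approximations of reward \cite{FM11,GM13}, and the results on mistakes in \cite{GM14,SV26}.
We adopt the arm model of \cite{SV26} and use their exchange of unobserved arms between two worlds, although we do not use their Bellman recursion.
For a single play per round, their constant is better than ours.
We know of no earlier bound on the competitive ratio of Thompson sampling that is independent of the number of plays.

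The proofs draw on two ideas from the analysis of Boolean functions.
Benjamini, Schramm and Wilson \cite{BSW05} compare two independent runs of a decision tree through the inputs read by both.
O'Donnell, Saks, Schramm and Servedio \cite{OSSS05} resample inputs in the order in which a tree reads them; their inequality was applied to priced queries in \cite{BLT21}.
Both arguments charge for queries whether or not they are mistakes, and so do not directly give the estimates needed here.
Finally, an exchange parameter similar to $d$, called width, enters the sample complexity bounds of \cite{CLK14} for combinatorial pure exploration.

\section{Model and results}

\subsection{Independent arms and feasible sets}

\paragraph{Scores and observations.}
The arms are $1,\ldots,K$.
Arm $i$ has hidden data
\[
 Z_i=(S_i,O_{i,1},O_{i,2},\ldots),
\]
where $S_i\in\mathbb R$ is its score.
The observation $O_{i,k}$ takes values in a standard Borel space and is shown on the $k$-th play of arm $i$.
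Our only assumption on the prior is that $Z_1,\ldots,Z_K$ are independent.
The usual stochastic semi-bandit is the case of conditionally IID observations with mean $S_i$.

\paragraph{Actions and mistakes.}
Let $\cA$ be a family of at least two sets of arms, each of size $r$.
We call these sets \emph{feasible}.
For $x\in\mathbb R^K$, let $B(x)$ be the feasible set maximizing $\sum_{i\in A}x_i$, with ties resolved in favor of the largest $\sum_{i\in A}2^{-i}$.
The best set is $B^\star=B(S)$.
On sets of size $r$ we use the metric
\[
 \dist(A,A')=|A\setminus A'|=\tfrac12|A\triangle A'|.
\]

In round $t$, a policy chooses a set $A_t$ of $r$ arms, using its past observations and independent randomness.
It then sees the next observation of each arm in $A_t$.
The expected number of mistakes of a policy $\pi$ is
\[
 L_T^\pi=\E^\pi\sum_{t=1}^T|A_t\setminus B^\star|.
\]
Thompson sampling draws $\widetilde S$ from the current posterior of $S$ and plays $B(\widetilde S)$.
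We write $L_T^\TS$ for its loss.
Let $L_T^\star$ be the infimum of $L_T^\pi$ over policies that play only feasible sets, and let $L_T^\circ$ be the infimum over all policies.
Thus $L_T^\circ\le L_T^\star$.

Families with sets of different sizes fit this model as well.
Give each arm an uninformative companion of score zero, which is played exactly when the arm is not.
The loss then becomes the Hamming distance to the best set.

\paragraph{Edge length.}
The \emph{feasible polytope} is the convex hull of the indicator vectors of the sets in $\cA$.
Its \emph{edge length} is
\[
 d=\max\{\dist(A,A'):\ A,A'\text{ are adjacent vertices of the feasible polytope}\}.
\]
By \cite{GGMS87}, $d=1$ if and only if $\cA$ is the family of bases of a matroid.
One lower bound also involves the \emph{insertion cost}
\[
 c=\max_{A\in\cA}\ \max_{i\in\bigcup\cA}\ \min\{\dist(A,A'):\ i\in A'\in\cA\}.
\]

\subsection{Main theorems}

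Our main result bounds the competitive ratio in terms of the edge length alone.
It allows the competitor to have a different horizon.

\begin{theorem}\label{thm:main}
For every family $\cA$, every independent prior, and all horizons $T,n\ge1$,
\begin{equation}
 L_T^\TS\le\Big(2d+(8d+4)\frac Tn\Big)L_n^\circ .
 \label{eq:main}
\end{equation}
In particular, $L_T^\TS\le(10d+4)L_T^\circ\le(10d+4)L_T^\star$.
\end{theorem}

A converse holds for each individual family.

\begin{theorem}\label{thm:lower}
For every family $\cA$ and every $\delta>0$, there is an independent prior under which $L_T^\circ$ and $L_T^\star$ are positive and bounded in $T$, and for all large $T$,
\[
 L_T^\TS\ge(2d-\delta)L_T^\circ,
 \qquad
 L_T^\TS\ge(2d/c-\delta)L_T^\star .
\]
\end{theorem}

Hence the worst-case ratio against $L_T^\circ$ lies between $2d$ and $10d+4$ on every polytope.
Against $L_T^\star$, a lower bound in terms of $d$ alone is impossible.
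If $\cA$ consists of two disjoint sets, then $d=c=r$, but the problem has effectively two arms and \cite{SV26} gives the factor $2$.

For matroids we obtain a smaller constant, and show that it cannot be $2$.

\begin{theorem}\label{thm:matroid}
If $\cA$ is the family of bases of a matroid, then for every independent prior and every $T$,
\[
 L_T^\TS\le\frac{2}{1-e^{-1}}\,L_T^\circ\le3.17\,L_T^\star .
\]
Conversely, the supremum of $L_T^\TS/L_T^\star$ over matroids, independent priors and horizons is at least $2/(1-e^{-2})>2.31$.
\end{theorem}

We do not determine the exact finite-horizon constant, either for matroids or in general.

\subsection{Examples}

\paragraph{Multiple plays and spanning trees.}
Theorem~\ref{thm:matroid} covers choosing any $r$ of $K$ arms, choosing a slate with limits on disjoint categories, and choosing a spanning tree of a graph.

\paragraph{Assignments with capacities.}
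Suppose $r$ patients are assigned to $k\ge2$ treatments, each of which receives a prescribed positive number of patients.
The arms are patient--treatment pairs.
The difference between two assignments decomposes into simple cycles of treatments, and the assignments are adjacent exactly when there is one cycle.
Thus $d=k$, and exchanging two patients shows that $c\le2$.
The worst-case ratio against feasible policies therefore lies between $k$ and $10k+4$, for any number of patients.
Perfect bipartite matchings are the case $r=k$.

\paragraph{Overlapping quotas.}
Suppose feasibility is defined by $k$ equations $|A\cap G_j|=r_j$, one of which fixes the size of $A$.
The groups $G_j$ may overlap arbitrarily.
An edge direction cannot split into two nonzero solutions of the homogeneous equations with disjoint supports, since this would give another pair of feasible sets with the same midpoint.
It is therefore an element of the Graver basis.
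For a zero-one matrix with $k$ rows, such elements have $\ell_1$ norm at most $(2k+1)^k$ \cite{EHK18}.
So Thompson sampling is constant-competitive under any fixed number of quotas.

\paragraph{Paths.}
Consider source--sink paths with $r\ge2$ edges in a layered graph.
Suppose consecutive layers are completely connected and each internal layer has at least two vertices.
Internally disjoint paths are adjacent, so $d=r$, while $c\le3$.
The worst-case ratio against feasible policies is $\Theta(r)$.

\subsection{Long horizons and round weights}

When the optimal loss grows slowly, the constant $2d$ is exact in the limit.
As in \cite{SV26}, bounds that hold at every horizon also extend to discounted losses.

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] Suppose $L_{2T}^\circ/L_T^\circ\to1$, as happens when $L_T^\circ$ is positive and bounded, or is asymptotic to a positive multiple of a power of $\log T$.
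Then $\limsup_{T\to\infty}L_T^\TS/L_T^\circ\le2d$, and for every $\cA$ this constant is best possible.
The upper bound also holds with $L^\star$ in place of $L^\circ$ throughout.
\item[(b)] The factors $10d+4$ and $2/(1-e^{-1})$ remain valid when mistakes in round $t$ have weight $w_t$, for any $w_1\ge w_2\ge\cdots\ge0$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take $n=2^kT$ in \eqref{eq:main}, let $T\to\infty$, and then let $k\to\infty$.
Sharpness follows from Theorem~\ref{thm:lower}.
For (b), the weighted loss of $\pi$ through round $m$ is $w_mL_m^\pi+\sum_{t<m}(w_t-w_{t+1})L_t^\pi$.
Apply the unweighted bound to each term and let $m\to\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

We first reduce the theorem to a statement about decision trees, Proposition~\ref{prop:tree}.
We then prove that statement by combining a deterministic property of $B$ with a coupling.

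\subsection{Decision trees and the one-round bound}

Let $\Pi$ be any product law for the data of the arms.
For $X\sim\Pi$, we write $B(X)$ for the best set under the scores in $X$.
A \emph{decision tree} deterministically opens arms one at a time.
Opening arm $i$ reveals all of $X_i$, and each choice may depend on the data revealed so far.
The tree stops with a set $R(X)$ of opened arms and outputs a set $\widehat A(X)$ of size $r$.
Its \emph{transcript} is the sequence of opened arms together with their data.

For independent $X,Y\sim\Pi$, define
\begin{equation}
 \alpha=\E\big|(B(Y)\cap R(X))\setminus B(X)\big|,
 \qquad
 \varepsilon=\E\dist\big(\widehat A(X),B(X)\big).
 \label{eq:alpha}
\end{equation}
If $X$ is the truth and $Y$ is the Thompson sample, then $\alpha$ counts only those mistakes of Thompson sampling that fall on opened arms.
The proposition bounds all of its mistakes.

\begin{proposition}\label{prop:tree}
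For every product law $\Pi$ and every decision tree,
\[
 \E\dist(B(X),B(Y))\le2d\,\alpha+(8d+4)\,\varepsilon .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main} assuming Proposition~\ref{prop:tree}]
Fix a policy $\pi$ and a round $s\le n$.
By conditioning on its random seed, we may take $\pi$ to be deterministic.
Run $\pi$ and Thompson sampling on the same data $Z$.
Write $A_t^\pi,A_t^\TS$ for their actions, and $N_i^\pi(t),N_i^\TS(t)$ for their numbers of plays of arm $i$ through round $t$.

Fix $t\le T$, condition on the history of Thompson sampling before round $t$, and set $n_i=N_i^\TS(t-1)$.
Its past choices depend on $Z$ only through the observations in this history.
The posterior $\Pi$ is therefore a product law, in which arm $i$ is conditioned on its first $n_i$ observations.

We define a decision tree for $\Pi$ by simulating the first $s-1$ rounds of $\pi$.
Requests for $O_{i,1},\ldots,O_{i,n_i}$ are answered from the fixed history.
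If $\pi$ requests $O_{i,n_i+1}$, the tree opens arm $i$ and answers this and all later requests for that arm from its data.
The output is the next action of $\pi$.
On input $Z$, this gives
\[
 R(Z)=\{i:N_i^\TS(t-1)<N_i^\pi(s-1)\},
 \qquad
 \widehat A(Z)=A_s^\pi .
\]
Apply Proposition~\ref{prop:tree} with $X=Z$ and with $Y$ the posterior sample of round $t$.
Averaging over the history yields
\begin{equation}
 \E|A_t^\TS\setminus B^\star|
 \le2d\,\E\sum_{i\notin B^\star}
 \1\big\{i\in A_t^\TS,\ N_i^\TS(t-1)<N_i^\pi(s-1)\big\}
 +(8d+4)(L_s^\pi-L_{s-1}^\pi).
 \label{eq:round}
\end{equation}
For each $i$, the indicator is nonzero only on the first $N_i^\pi(s-1)$ plays of $i$ by Thompson sampling.
Moreover, $\E\sum_{i\notin B^\star}N_i^\pi(s-1)=L_{s-1}^\pi$.
Summing \eqref{eq:round} over $t\le T$ thus gives
\begin{equation}
 L_T^\TS\le2d\,L_{s-1}^\pi+(8d+4)\,T\,(L_s^\pi-L_{s-1}^\pi).
 \label{eq:comparison}
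\end{equation}
Now use $L_{s-1}^\pi\le L_n^\pi$, average over $s=1,\ldots,n$, and take the infimum over $\pi$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tree}}

\paragraph{How the best set moves.}
The third part of the next lemma is what allows us to charge only for mistakes.

\begin{lemma}\label{lem:move}
Let $x,y\in\mathbb R^K$.
\begin{enumerate}
\item[(a)] If $y_i\ge x_i$ for $i\in B(x)$ and $y_i\le x_i$ for $i\notin B(x)$, then $B(y)=B(x)$.
In particular, if raising the score of a single arm changes the best set, then that arm enters it.
\item[(b)] The maximum of $\dist(B(x),B(y))$ over pairs differing in one coordinate equals $d$.
\item[(c)] In general, $\dist(B(x),B(y))\le d\,\big|\{i\in B(x)\triangle B(y):x_i\ne y_i\}\big|$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), passing from $x$ to $y$ weakly increases the advantage of $B(x)$ over every feasible set.
Any set tied with $B(x)$ afterward was tied with it before, and it loses the same tie-break.
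The second assertion follows by applying the first to the increase and to its reversal.

For (b), suppose $x$ and $y$ differ only in coordinate $i$, with $x_i<y_i$ and $B(x)\ne B(y)$.
By (a), $i\in B(y)\setminus B(x)$.
Add $\eta2^{-j}$ to each coordinate $j$ of both vectors, with $\eta>0$ so small that $B(x)$ and $B(y)$ become the respective unique maximizers.
Coordinate $i$ does not affect the ranking among sets containing $i$, or among sets omitting $i$.
Thus, at the value of this coordinate where $B(x)$ and $B(y)$ tie, they are the only maximizers.
They are therefore adjacent.
Conversely, if $A,A'$ are adjacent, some score vector has exactly these two maximizers.
Slightly lowering or raising the score of an arm in $A'\setminus A$ selects $A$ or $A'$ respectively.

For (c), replace both $x_i$ and $y_i$ by their maximum when $i\in B(x)\cap B(y)$, and by their minimum when $i\notin B(x)\cup B(y)$.
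By (a), neither best set changes.
The new vectors differ only in the coordinates counted in (c).
Change these one at a time, and apply (b) and the triangle inequality.
\end{proof}

\paragraph{Replacing unopened arms.}
For two data vectors $X,W$, let $[X,W]$ agree with $X$ on $R(X)$ and with $W$ elsewhere.
The following is the swapping argument of \cite{SV26}.

\begin{lemma}\label{lem:swap}
Let $X,W\sim\Pi$ be independent.
Exchanging $X_i$ and $W_i$ for all $i\notin R(X)$ preserves the joint law of $(X,W)$.
In particular $[X,W]\sim\Pi$.
Furthermore,
\[
 \E\dist\big(B(X),B([X,W])\big)\le2\varepsilon .
\]
\end{lemma}

\begin{proof}
At every stage of the tree, conditionally on its transcript, the unopened coordinates of $X$ and all coordinates of $W$ are independent with their original laws.
This follows by induction, since the transcript determines the next arm to be opened.
The exchange therefore preserves the conditional law given the final transcript.

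The tree has the same transcript on $X$ and $[X,W]$, and hence the same output.
Both inputs have law $\Pi$, so each of their best sets is at expected distance $\varepsilon$ from this common output.
\end{proof}

\paragraph{Coupling two runs.}
Let $X,Y,V\sim\Pi$ be independent, and define
\[
 X'=\big[X,[Y,V]\big],
 \qquad
 Y'=\big[Y,[X,V]\big].
\]
Their coordinates are
\[
\begin{array}{c|cccc}
 & i\in R(X)\cap R(Y) & i\in R(X)\setminus R(Y) & i\in R(Y)\setminus R(X) & i\notin R(X)\cup R(Y)\\ \hline
 X'_i & X_i & X_i & Y_i & V_i\\
 Y'_i & Y_i & X_i & Y_i & V_i
\end{array}
\]
so $X'$ and $Y'$ agree outside $Q=R(X)\cap R(Y)$.
Set
\[
 D=\dist(B(X),B(X'))+\dist(B(Y),B(Y')).
\]
The vector $[Y,V]$ has law $\Pi$ and is independent of $X$.
Likewise, $[X,V]$ has law $\Pi$ and is independent of $Y$.
Two applications of Lemma~\ref{lem:swap} give $\E D\le4\varepsilon$.

By Lemma~\ref{lem:move}(c),
\[
 \dist(B(X'),B(Y'))
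 \le d\,\big|Q\cap(B(X')\triangle B(Y'))\big|
 \le d\,\big|Q\cap(B(X)\triangle B(Y))\big|+2dD .
\]
The set $Q\cap(B(X)\triangle B(Y))$ is contained in the union of
\[
 (B(Y)\cap R(X))\setminus B(X)
 \qquad\text{and}\qquad
 (B(X)\cap R(Y))\setminus B(Y).
\]
Each of these has expected size $\alpha$, by \eqref{eq:alpha} and the symmetry between $X$ and $Y$.
The triangle inequality now gives
\[
 \E\dist(B(X),B(Y))
 \le\E\dist(B(X'),B(Y'))+\E D
 \le2d\,\alpha+(2d+1)\,\E D
 \le2d\,\alpha+(8d+4)\,\varepsilon .
\]
This proves Proposition~\ref{prop:tree}, and with it Theorem~\ref{thm:main}.\qed

\section{Proof of Theorem~\ref{thm:lower}}

By Lemma~\ref{lem:move}(b), there are vectors $x,y$ differing only in some coordinate $i$, with $x_i<y_i$ and $\dist(B(x),B(y))=d$.
By Lemma~\ref{lem:move}(a), $i\in B(y)\setminus B(x)$.
Let $S=y$ with probability $p\in(0,1)$, and let $S=x$ otherwise.
The first play of arm $i$ reveals $S_i$, and all other observations are constant.
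Only one arm is random, so the prior is independent.
Every policy has expected loss at least $d\min(p,1-p)>0$ in the first round.

Until it has observed arm $i$, Thompson sampling plays $B(y)$ with probability $p$ and $B(x)$ otherwise, independently of $S$.
Each such round has expected loss $2p(1-p)d$, and round $t$ is such a round with probability $(1-p)^{t-1}$.
Later rounds have no mistakes.
Hence
\[
 \lim_{T\to\infty}L_T^\TS=2(1-p)d .
\]

A competitor can first play a feasible set that contains $i$ and is within distance $c$ of $B(x)$.
It then knows $B^\star$, so $L_T^\star\le c+pd$.
If feasibility is not required, it can instead substitute $i$ for any one arm of $B(x)$, which gives $L_T^\circ\le1+pd$.
Choosing $p$ small proves both claims.\qed

\section{Proof of Theorem~\ref{thm:matroid}}

\subsection{A sharper one-round bound}

When $d=1$, Lemma~\ref{lem:move} shows that raising the score of arm $j$ either leaves the best set unchanged or exchanges one arm for $j$.
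Consequently,
\begin{equation}
 \1\{i\in B(x)\}\text{ is nonincreasing in }x_j\text{ for every }j\ne i.
 \label{eq:substitutes}
\end{equation}
We use this to reduce the coefficient of $\varepsilon$ in Proposition~\ref{prop:tree}.

\begin{proposition}\label{prop:matroid}
If $d=1$, then $\E\dist(B(X),B(Y))\le2\alpha+2\varepsilon$ for every product law and every decision tree.
\end{proposition}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:matroid} assuming Proposition~\ref{prop:matroid}]
The derivation of \eqref{eq:comparison} now gives, for every policy $\pi$ and every $s\le T$,
\[
 \tfrac12L_T^\TS\le L_{s-1}^\pi+T(L_s^\pi-L_{s-1}^\pi).
\]
With $g_s=\frac12L_T^\TS-L_s^\pi$, this says that $g_s\le(1-1/T)g_{s-1}$.
Hence $g_T\le e^{-1}g_0$, which rearranges to $L_T^\TS\le2L_T^\pi/(1-e^{-1})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:matroid}]
We follow the resampling order of \cite{OSSS05}.
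Suppose the tree opens $i_1,\ldots,i_\tau$ on input $X$.
For $0\le k\le K$, let $H^k$ be obtained from $X$ by substituting the data of $Y$ on the first $\min(k,\tau)$ of these arms.
Writing $b(X)$ for the indicator vector of $B(X)$, we have
\begin{equation}
 \dist(B(X),B(H^K))=\sum_{k=1}^K\big\langle b(X),\,b(H^{k-1})-b(H^k)\big\rangle .
 \label{eq:telescope}
\end{equation}

Terms with $k>\tau$ vanish.
Fix $k$ and condition on a transcript $\cT$ of $k-1$ openings after which the tree continues.
This determines $i=i_k$.
Let $X^{(i)}$ be $X$ with its $i$-th coordinate replaced by $Y_i$.
Exchanging $X_i$ and $Y_i$ preserves the conditional law.
It interchanges $X$ with $X^{(i)}$, and $H^{k-1}$ with $H^k$.
The conditional mean of the $k$-th term in \eqref{eq:telescope} is therefore
\begin{equation}
 \tfrac12\,\E\Big[\big\langle b(X)-b(X^{(i)}),\,b(H^{k-1})-b(H^k)\big\rangle\,\Big|\,\cT\Big].
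 \label{eq:symmetrized}
\end{equation}
Since $d=1$, each difference has squared norm at most $2$.
So \eqref{eq:symmetrized} is at most the conditional probability that both differences are nonzero.
This event is invariant under the exchange, and it requires $X_i$ and $Y_i$ to have different scores.
On the half of it where $Y_i$ has the larger score, Lemma~\ref{lem:move}(a) gives $i\notin B(X)$ and $i\in B(H^k)$.
Thus \eqref{eq:symmetrized} is at most
\begin{equation}
 2\,\Pp\big(i\notin B(X),\ i\in B(H^k)\mid\cT\big).
 \label{eq:pivotal}
\end{equation}

Condition further on $X_i$ and $Y_{i_1},\ldots,Y_{i_k}$.
The scores of the remaining arms are independent and are shared by $X$ and $H^k$.
By \eqref{eq:substitutes}, the first event in \eqref{eq:pivotal} is increasing in these scores and the second is decreasing.
Harris's inequality \cite{Har60} states that such events are nonpositively correlated under a product measure.
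Their joint conditional probability is thus at most the product of their conditional probabilities.

Given $\cT$, the first factor in this product depends only on $X_i$, and the second only on $Y_{i_1},\ldots,Y_{i_k}$.
The factors are therefore conditionally independent.
Since $H^k$ has conditional law $\Pi$, the second has mean $q_i=\Pp(i\in B(Y))$.
It follows that \eqref{eq:pivotal} is at most $2q_i\,\Pp(i\notin B(X)\mid\cT)$.
Averaging over $\cT$ and summing over $k$ gives
\[
 \E\dist(B(X),B(H^K))\le2\sum_{i=1}^Kq_i\,\Pp\big(i\in R(X)\setminus B(X)\big)=2\alpha .
\]

Finally, $([X,Y],H^K)$ is obtained from $(X,Y)$ by exchanging the arms outside $R(X)$.
By Lemma~\ref{lem:swap} and the triangle inequality through $B(X)$,
\[
 \E\dist(B(X),B(Y))=\E\dist\big(B([X,Y]),B(H^K)\big)\le2\varepsilon+2\alpha .\qedhere
\]
\end{proof}

\subsection{The factor two fails}

We construct $r$ separate search problems.
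Thompson sampling works on all of them at once and finishes none, whereas a feasible competitor pools its plays to finish them in turn.

\paragraph{The instance.}
Let $n\ge2$ be a multiple of $r!$.
The arms form classes $C_1,\ldots,C_r$ of size $n$.
A set $A$ of $r$ arms is feasible if
\[
 |A\cap(C_1\cup\cdots\cup C_k)|\le k\qquad\text{for every }k .
\]
These sets are the bases of a laminar matroid.
The $j$-th arm of $C_k$ has score $-2k+\xi_{k,j}$, where the $\xi_{k,j}$ are independent Bernoulli variables with means $1/(n-j+1)$.
The greedy algorithm shows that $B^\star$ contains exactly one arm from each class, namely the arm numbered
\[
 J_k=\min\{j:\xi_{k,j}=1\}.
\]
The $J_k$ are independent and uniform on $\{1,\ldots,n\}$.
Each arm reveals its score on its $m$-th play and gives constant observations otherwise.
The horizon is $T=(n-1)m$.
We let $m\to\infty$, then $n\to\infty$, and then $r\to\infty$.

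\paragraph{Thompson sampling.}
Until a score is revealed, Thompson sampling plays a uniformly random arm from each class, independently of the truth.
In $T$ such rounds, the number of plays of a given arm is binomial with mean $(1-1/n)m$.
By the law of large numbers, with probability tending to one no arm is played $m$ times.
Therefore
\[
 \lim_{m\to\infty}\frac{L_T^\TS}{rT}=1-\frac1n .
\]

\paragraph{A feasible competitor.}
The competitor proceeds in phases $k=r,r-1,\ldots,1$.
In phase $k$, it plays the known best arm of each of $C_{k+1},\ldots,C_r$, together with $k$ arms of $C_k$.
This set is feasible and incurs at most $k$ mistakes.
The competitor goes through $C_k$ in consecutive groups of $k$ arms, playing each group for $m$ rounds, until it finds $J_k$.
After phase $1$ it plays $B^\star$.

Phase $k$ has length $T\lceil J_k/k\rceil/(n-1)$.
As $n\to\infty$, these lengths divided by $T$ converge jointly in law to $U_k/k$, where the $U_k$ are independent and uniform on $[0,1]$.
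Let $\kappa(u)$ be the process that starts at $r$, spends time $U_k/k$ in state $k$ before moving to $k-1$, and stops at $0$.
By bounded convergence, the competitor's expected loss divided by $rT$ is in the limit at most
\[
 \E\int_0^1\frac{\kappa(u)}r\,du .
\]
For fixed $x\in(0,1)$, the time at which $\kappa$ reaches $\lfloor xr\rfloor$ is $\sum_{xr<k\le r}U_k/k$.
As $r\to\infty$, its mean tends to $\frac12\log(1/x)$ and its variance tends to zero.
Since $\kappa$ is nonincreasing, $\kappa(u)/r\to e^{-2u}$ in probability for each $u$.
The last display thus converges to $(1-e^{-2})/2$.
Comparing with the loss of Thompson sampling gives the lower bound $2/(1-e^{-2})$ and completes the proof of Theorem~\ref{thm:matroid}.\qed

\end{document}
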